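# Sharp Sample Complexity of PAC Copeland Rank Elicitation as a Function of the Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

In PAC rank elicitation, a learner adaptively samples noisy pairwise preferences among $K$ options and must return a ranking within distance $\rho$ of a target order. We ask how many comparisons the tolerance $\rho$ saves when the target is the $\epsilon$-insensitive Copeland order. We determine the exact leading constant of the worst-case sample complexity for both the number of discordant pairs and the maximum rank difference, with no assumption on the preferences. The savings are small. With $o(K^2\log K)$ comparisons, no algorithm has asymptotically fewer discordant pairs than a random permutation in the worst case. Allowing every option to be misplaced by $K/2$ ranks saves only one eighth of the cost of an exact ranking. We also determine both trade-off curves for noise-free tournaments.

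## Introduction

Pairwise preferences collected from annotators or from games often contain cycles. A common remedy is Copeland's method, which orders the options by the number of opponents they beat. Busa-Fekete, Szörényi, and Hüllermeier (2014) proposed to learn this order by adaptive sampling, under two relaxations. Winning probabilities within $\epsilon$ of $1/2$ may be counted either way, and the output may lie at any distance less than $\rho$ from the target. Distance is measured by the number of discordant pairs (NDP) or by the maximum rank difference (MRD).

The first relaxation makes the sample complexity finite. In this paper, we ask what the second one is worth. Let

$$M=\binom K2,\qquad D=2\epsilon\ln\frac{1+2\epsilon}{1-2\epsilon},\qquad Q=\frac{M\ln K}{D}.$$

We show that, as $K\to\infty$, $(c+o(1))Q$ comparisons are necessary and sufficient. For NDP, with $\rho/M\to\alpha\le 1/2$ and $\log_K\rho\to\gamma$, the constant $c$ is

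$$c_{\mathcal K}(\alpha,\gamma)=(1-4\alpha^2)\,\min\{2,\,3-\gamma\}.\tag{1}$$

For MRD, with $\rho/K\to\beta\le1$, it is

$$c_{\mathcal M}(\beta)=2-\beta^2-(2\beta-1)_+^2 .\tag{2}$$

Thus an exact ranking costs $2Q$, and tolerating $K$ discordant pairs saves nothing to first order. With a budget of $pQ$, $p<1$, the smallest fraction of discordant pairs that can be guaranteed is $\frac12\sqrt{1-p}$.

We first describe a general algorithm and its sampling strategies for the two distances. We then show that no adaptive algorithm does better. All proofs are given in the supplementary material.

## Related work

The closest work is (Busa-Fekete, Szörényi, and Hüllermeier 2014). It gives an instance-dependent upper bound for MRD, which is $O(K^2\log K)$ in the worst case. It gives no lower bound and leaves the complexity for NDP open, as the survey (Bengs et al. 2021) also records. Approximate ranking has since been studied for Borda scores, up to logarithmic factors (Heckel et al. 2018). The sharp constant is known for noisy sorting, where a total order is assumed (Gu and Xu 2023).

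The lower bounds we know for Copeland's method concern winners. Bengs, Haddenhorst, and Hüllermeier (2024) obtain a worst-case bound of order $K^2\log(1/\delta)$. Without noise, computing the Copeland set deterministically requires all $M$ queries (Dey 2017), and finding one winner requires $\Omega(K^2)$ randomized queries (Mande, Paraashar, and Saurabh 2023). The last two proofs reverse one arc of a regular tournament. On such instances every ranking has $O(K)$ discordant pairs, so large tolerances call for a different construction.

Our problem is also related to noisy query complexity (Feige et al. 1994). Sharp constants are known for threshold functions and for counting, which amounts to finding one Copeland score (Wang et al. 2024; Gu, Li, and Xu 2025). Gu, Li, and Xu (2026) give a general lower bound for Boolean functions, up to constant factors. In our setting there are $K$ dependent counts, and the learner may decide adaptively which of them to get wrong, and in which direction.

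We borrow several tools. Our pairwise test is Wald's (1945), as in the noisy query literature, where checking the two possible answers to different confidence also appears (Gu, Li, and Xu 2025). Zoghi et al. (2015) estimate Copeland scores by sampling opponents. Lemma 10 compares the posterior weights of inputs differing in one bit, an idea also used by Gu, Li, and Xu (2026). The main new ingredients are a heavy-tailed prior that hides scores from adaptive learners (Lemma 9) and the verification scheme for MRD (Lemmas 5 and 6).

## Problem setting and terminology

### PAC rank elicitation setup

We identify the options with $[K]$. A comparison of $i$ and $j$ returns an independent sample in $\{0,\frac12,1\}$ with mean $y_{i,j}=1-y_{j,i}$. We replace the outcome $\frac12$ by a fair coin, so that samples are Bernoulli. The matrix $\mathbf Y=[y_{i,j}]$ is arbitrary and unknown. Put $\Delta_{i,j}=|y_{i,j}-\frac12|$ and

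$$d_i^*=\#\{j\ne i: y_{i,j}>\tfrac12+\epsilon\},\qquad s_i^*=\#\{j\ne i:\Delta_{i,j}\le\epsilon\},\qquad I_i=[d_i^*,\,d_i^*+s_i^*].$$

The *$\epsilon$-insensitive Copeland order* has $i\prec j$ iff $d_i^*+s_i^*<d_j^*$. Hence, if $z_i\in I_i$ for all $i$, sorting by decreasing $z_i$ gives a linear extension of $\prec$.

A ranking $\tau$ gives option $i$ the rank $\tau_i$, where rank 1 is best. The NDP and MRD distances are

$$d_{\mathcal K}(\tau,\prec)=\#\{(i,j):\tau_i<\tau_j,\ i\prec j\},\qquad d_{\mathcal M}(\tau,\prec)=\min_{\tau'}\max_i|\tau_i-\tau'_i|,$$

where $\tau'$ ranges over the linear extensions of $\prec$. A run *succeeds* if its distance is less than $\rho\ge1$. An algorithm is *$(\rho,\delta)$-PAC* if it succeeds with probability at least $1-\delta$ on every $\mathbf Y$.

### Conventions

The parameter $\epsilon\in(0,\frac12)$ is fixed and $K\to\infty$. We write $L=\ln K$ and $\lambda=\ln\frac{1+2\epsilon}{1-2\epsilon}$, so that $D=2\epsilon\lambda$. "With high probability" (w.h.p.) means with probability $1-o(1)$. The error terms are uniform over instances in the upper bounds, and over algorithms in the lower bounds.

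## A general rank elicitation algorithm

A *test at level $a$*, where $a\in[\frac12,3]$, compares two options until one leads by $\lceil aL/\lambda\rceil$ wins, and declares that option the winner. The test *errs* if it declares $i$ the winner over $j$ although $y_{i,j}<\frac12-\epsilon$. If no test of $i$ against another option errs, the number of tests that $i$ wins lies in $I_i$. Call a pair *clear* if $\Delta_{i,j}\ge(1-1/L)\epsilon$.

**Lemma 1.** *A test at level $a$ errs with probability at most $K^{-a}$. On a clear pair, it chooses the less likely option with probability $O(K^{-a})$, and its expected duration is at most $aL/D+O(1)$. On every pair, its duration has second moment $O(L^4)$.*

Unclear pairs are expensive to test. However, an option with many unclear pairs has a long interval $I_i$, which is easy to hit. To exploit this, let $\varphi(y)$ be $(y-\frac12+\epsilon)/(2\epsilon)$ clipped to $[0,1]$, and put

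$$f_i=\sum_{j\neq i}\varphi(y_{i,j}),\qquad g_i=\sum_{j\ne i}\min\{\varphi(y_{i,j}),\,1-\varphi(y_{i,j})\}.$$

*Screening* draws $\lceil K^{1/3}\rceil$ independent uniform opponents for each $i$, and compares $i$ with each of them $\lceil K^{1/3}\rceil$ times. Let $\bar f_i$ and $\bar g_i$ be the resulting plug-in estimates, with $\bar f_i$ rounded to an integer. Call $i$ *loose* if $\bar g_i\ge2K^{6/7}$, and *tight* otherwise.

**Lemma 2.** *Screening uses $O(K^{5/3})$ comparisons. W.h.p., every loose option has $\bar f_i\in I_i$, and every tight option lies in at most $6LK^{6/7}$ unclear pairs.*

Algorithm 1 scores a random fraction $x$ of the options and places them at the two ends of the ranking. The other options go in the middle. Let $\psi(q)=xq$ for $q<\frac12$, and $\psi(q)=1-x(1-q)$ for $q\ge\frac12$.

---

**Algorithm 1** (fixed fraction $x\in(0,1]$, level $a$)

1. Run screening.
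2. *Select* each option independently with probability $x$. Draw a *pilot* of $\lceil\sqrt K\rceil$ independent uniform options. If $x=1$, take all options as the pilot instead.
3. Test at level $a$ each pair containing a tight option that is selected or in the pilot. The *score* $z_i$ of a selected or pilot option is its number of wins if it is tight, and $\bar f_i$ if it is loose.
4. Let $\bar F(z)$ be the fraction of the pilot with score greater than $z$. For selected $i$, draw $q_i$ uniformly from $[\bar F(z_i),\bar F(z_i-1)]$ and set $t_i=\psi(q_i)$. For the other options, draw $t_i$ uniformly from $[x/2,\,1-x/2]$.
5. For MRD only, run the verification described in the next section.
6. Return the options in increasing order of $t_i$.

---

In the analysis, we imagine that the tests of line 3 are generated in advance for all pairs. Then $z_i$ and $q_i$ can be defined for every option, and the scores are independent of line 2.

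**Lemma 3.** *W.h.p., lines 1–4 use at most $\big(1-(1-x)^2\big)aQ+o(Q)$ comparisons. The empirical distribution of the points $(q_i,t_i)$ converges in probability to the following law: $q$ is uniform on $[0,1]$, and $t$ equals $\psi(q)$ with probability $x$ and is otherwise independent and uniform on $[x/2,1-x/2]$. In particular, $t$ is uniform on $[0,1]$.*

## Sampling strategies

### The case of the number of discordant pairs

A small tolerance is spent on lowering the level of the tests. A large one is also spent on leaving options unscored.

**Corollary 4.**

*(i) Let $1\le\rho\le K^2$, $x=1$ and $K^a=K^3L/\max\{\rho,K\}$. Then $d_{\mathcal K}(\tau,\prec)<\rho$ w.h.p.*

*(ii) Let $x<1$ and $K^a=KL$. Then $d_{\mathcal K}(\tau,\prec)\le\big(\frac{1-x}2+o(1)\big)M$ w.h.p.*

### The case of the maximum rank difference

To obtain an MRD of about $bK$, where $b\in(0,1)$ is fixed, we take $x=\min\{1,2-2b\}$ and $K^a=KL$. Line 3 then gets all but $o(K)$ scores right. Since one badly placed option ruins the ranking, some outcomes must be checked again. The wins of option $i$ are checked at level $a_i^+$ and its losses at level $a_i^-$, where

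$$a_i^+=\begin{cases}0&\text{if } t_i+b\ge1,\\ \frac12&\text{if }\bar F(z_i-1)\le t_i+b<1,\\ 1&\text{otherwise,}\end{cases}\qquad
a_i^-=\begin{cases}0&\text{if } t_i-b\le0,\\ \frac12&\text{if }0<t_i-b\le\bar F(z_i),\\ 1&\text{otherwise.}\end{cases}$$

Level 0 is used when errors are harmless, and level $\frac12$ when a single error is harmless. Unselected options have $a_i^\pm=0$. The verification proceeds as follows.

1. For each pair tested in line 3, with winner $i$ and loser $j$, run a fresh test at level $\max\{a_i^+,a_j^-\}$ if this level is positive.
2. If the two tests disagree, draw $\lceil L^4\rceil$ further samples of the pair. The pair is *refuted* if their mean, as an estimate of $y_{i,j}$, is below $\frac12-\epsilon+\frac{\epsilon}{2L}$.
3. *Rescore* each tight option $i$ in a refuted pair by testing all its pairs at level 3. If it now has $z_i'$ wins, set $t_i=\bar F(z'_i)$.

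**Lemma 5.** *W.h.p., $d_{\mathcal M}(\tau,\prec)\le(b+o(1))K$.*

**Lemma 6.** *W.h.p., the verification uses at most $(1-b^2+o(1))Q$ comparisons.*

## Complexity analysis

### Lower bounds and the main result

**Step 1:** We construct hard instances. Let $K$ be odd. For a tournament $T$, let $\sigma_i$ be the out-degree of $i$ minus $(K-1)/2$. Fix $R>0$, and let $w$ be the probability distribution on $\mathbb Z$ with

$$w(k)\propto\frac1{R^2+k^2}.$$

Put $\kappa=\sum_{k>0}w(k)$. Then $w(0)\to0$ as $R\to\infty$, and $\kappa\to0$ as $R\to0$. We draw $T$ from the prior

$$\mathbb P(T)\propto\prod_{i=1}^Kw(\sigma_i).\tag{3}$$

Comparisons are Bernoulli, with $y_{i,j}=\frac12+\epsilon_1$ for each arc $i\to j$, where $\epsilon_1=\epsilon+1/K$. Thus $i\prec j$ iff $\sigma_i<\sigma_j$. In Steps 1–4, probabilities include the choice of $T$.

**Lemma 7.**

*(i) For each $\eta>0$ there is an $r$ such that $\mathbb P(|\sigma_i|>r)\le\eta$ for all $i$ and all large $K$.*

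*(ii) W.h.p., for all $S,S'\subseteq[K]$ there are $|S||S'|/2+o(K^2)$ arcs from $S$ to $S'$.*

**Step 2:** We measure the evidence that a budget can buy. Fix a constant $p$ and a deterministic algorithm that draws $\lfloor pQ\rfloor$ comparisons. Let $H$ be its transcript and $\tau$ its output. Put $\lambda_1=\ln\frac{1+2\epsilon_1}{1-2\epsilon_1}$. For a pair $e$, let

$$\Lambda_e=\lambda_1\big(\#\{\text{samples of $e$ agreeing with }T\}-\#\{\text{samples of $e$ disagreeing with }T\}\big).$$

The *evidence* on $e$ is $\ell_e=|\Lambda_e|/L$. It is determined by $H$.

**Lemma 8.** *W.h.p., $\sum_e\ell_e\le(p+o(1))M$.*

**Step 3:** Call an option *open* if at least $K/L$ of its pairs have $|\Lambda_e|\le L-2\ln L$, and *closed* otherwise. All but $o(K^2)$ of the pairs containing a closed option have evidence at least $1-o(1)$. The central lemma says that the scores of open options remain hidden, however adaptively the algorithm has sampled.

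**Lemma 9.** *Let $S$ be a set of open options that is determined by $H$, and fix $k\in\mathbb Z$. Then w.h.p.*

$$\#\{i\in S:\sigma_i=k\}=w(k)|S|+o(K).$$

*The same holds for $S=[K]$.*

This is where the heavy tail of $w$ is used. For an open option, the observations multiply $w$ by a factor that is locally almost exponential. Any appreciable exponential factor would push a polynomial tail off to infinity, which Lemma 7(i) rules out.

**Step 4:** Evidence 1 suffices to learn most scores, but excluding rare errors takes more. For a fixed $b\in(0,1)$, let

$$S^+=\{i:\tau_i\le(1-b)K\},\qquad S^-=\{i:\tau_i>bK\}.$$

Call $i$ *misplaced* if $i\in S^+$ and $\sigma_i<0$, or if $i\in S^-$ and $\sigma_i>0$. Let $X$ be the number of misplaced options.

**Lemma 10.** *Let $1\le m\le K/L^2$. W.h.p., either $X\ge m$, or at least $(1-b^2-4\kappa-o(1))M$ pairs have evidence at least $2-\log_Km-o(1)$.*

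**Step 5:** Lemmas 8–10 yield lower bounds that match the costs of our sampling strategies.

**Theorem 11.** *For NDP, suppose that $\rho/M\to\alpha\in[0,\frac12]$ and $\log_K\rho\to\gamma$, and let $c=c_{\mathcal K}(\alpha,\gamma)$. For MRD, suppose that $\rho/K\to\beta\in[0,1]$, and let $c=c_{\mathcal M}(\beta)$.*

*(i) If $p>c$, there is an algorithm that never draws more than $pQ$ comparisons and succeeds with probability $1-o(1)$, uniformly in $\mathbf Y$.*

*(ii) If $p<c$, every randomized adaptive algorithm that draws at most $pQ$ comparisons succeeds with probability $o(1)$ on some $\mathbf Y$.*

**Corollary 12.** *For fixed $\delta\in(0,1)$, the optimal worst-case expected sample complexity of $(\rho,\delta)$-PAC rank elicitation is $\big((1-\delta)c+o(1)\big)Q$.*

**Remark 13.** The hard instances have no pair with $\Delta_{i,j}\le\epsilon$, while the upper bounds hold for all $\mathbf Y$. Near-ties therefore cost nothing to first order.

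### Noise-free comparisons

Suppose now that a query reveals an arc of an unknown tournament exactly, and that the target is the order by out-degree.

**Theorem 14.** *In this model, both parts of Theorem 11 hold with $M$ in place of $Q$, where $c=1-4\alpha^2$ for NDP and $c=1-(2\beta-1)_+^2$ for MRD.*

In particular, placing every vertex within $K/2$ ranks of a correct position requires reading almost the whole tournament.

## Conclusion and future work

We have determined how the worst-case cost of Copeland rank elicitation depends on the tolerance, for both distances. This settles the minimax version of the NDP question of Busa-Fekete, Szörényi, and Hüllermeier (2014) for Copeland's method. It does not give an instance-dependent analysis of their algorithm.

Our results are asymptotic in $K$ for fixed $\epsilon$ and $\delta$. The lower-order terms are large, and we make no claim about practical performance. At the endpoints $\alpha=\frac12$ and $\beta=1$, we show only that the complexity is $o(Q)$. Finer bounds there, and the regime in which $\delta$ decays polynomially in $K$, are left for future work.

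## References

Bengs, V.; Busa-Fekete, R.; El Mesaoudi-Paul, A.; and Hüllermeier, E. 2021. Preference-based online learning with dueling bandits: A survey. *JMLR* 22.

Bengs, V.; Haddenhorst, B.; and Hüllermeier, E. 2024. Identifying Copeland winners in dueling bandits with indifferences. In *AISTATS*.

Busa-Fekete, R.; Szörényi, B.; and Hüllermeier, E. 2014. PAC rank elicitation through adaptive sampling of stochastic pairwise preferences. In *AAAI*.

Darroch, J. N. 1964. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 35:1317–1321.

Dey, P. 2017. Query complexity of tournament solutions. In *AAAI*. arXiv:1611.06189.

Feige, U.; Raghavan, P.; Peleg, D.; and Upfal, E. 1994. Computing with noisy information. *SIAM J. Comput.* 23(5):1001–1018.

Gu, Y.; Li, X.; and Xu, Y. 2025. Tight bounds for noisy computation of high-influence functions, connectivity, and threshold. In *COLT*. arXiv:2502.04632.

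Gu, Y.; Li, X.; and Xu, Y. 2026. A unified lower bound on the noisy query complexity of Boolean functions. arXiv:2606.11448.

Gu, Y., and Xu, Y. 2023. Optimal bounds for noisy sorting. In *STOC*.

Heckel, R.; Simchowitz, M.; Ramchandran, K.; and Wainwright, M. J. 2018. Approximate ranking from pairwise comparisons. In *AISTATS*.

Mande, N. S.; Paraashar, M.; and Saurabh, N. 2023. Randomized and quantum query complexities of finding a king in a tournament. arXiv:2308.02472.

Wald, A. 1945. Sequential tests of statistical hypotheses. *Ann. Math. Statist.* 16:117–186.

Wang, Z.; Ghaddar, N.; Zhu, B.; and Wang, L. 2024. Noisy computing of the threshold function. arXiv:2403.07227.

Zoghi, M.; Karnin, Z.; Whiteson, S.; and de Rijke, M. 2015. Copeland dueling bandits. In *NIPS*.

---

# Supplementary material

## Proofs for the algorithm

### Proof of Lemma 1

Let $h=\lceil aL/\lambda\rceil$, $\Delta=\Delta_{i,j}$ and $r=\frac{1+2\Delta}{1-2\Delta}$. By the gambler's ruin formula, the less likely option wins with probability at most $r^{-h}$. This is at most $K^{-a}$ if $\Delta>\epsilon$. On a clear pair it is $O(K^{-a})$, because $\ln r\ge\lambda-O(1/L)$.

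By Wald's identity, the expected duration is at most $h/(2\Delta)$. On a clear pair this is at most $aL/D+O(1)$.

For any $\Delta$, the lead of the more likely option dominates a symmetric random walk. It therefore grows by $2h$ in $4h^2$ steps with probability bounded away from zero. So the duration has a geometric tail on the scale $h^2$. ∎

### Proof of Lemma 2

By Hoeffding's inequality, applied to the choice of opponents and to the comparisons, all $\bar f_i$ and $\bar g_i$ are within $K^{6/7}$ of $f_i$ and $g_i$ with probability $1-\exp(-\Omega(K^{1/21}))$. Comparing term by term,

$$d_i^*\le\#\{j:\varphi(y_{i,j})=1\}\le f_i-g_i,\qquad f_i+g_i\le\#\{j:\varphi(y_{i,j})>0\}\le d_i^*+s_i^*,$$

where $j$ ranges over the opponents of $i$.

A loose option has $g_i\ge K^{6/7}\ge|\bar f_i-f_i|$, so $\bar f_i\in I_i$. A tight option has $g_i\le3K^{6/7}$, and each unclear pair contributes at least $1/(2L)$ to $g_i$. ∎

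In the remaining upper-bound proofs, we condition on a screening outcome satisfying Lemma 2. Every pair that is actually tested contains a tight option. Hence only $O(LK^{13/7})$ tested pairs are unclear, and any polylogarithmic cost on each of them totals $o(K^2)$. Also, by Lemma 1 and Chebyshev's inequality, a batch of $O(K^2)$ fresh tests w.h.p. costs its conditional expectation plus $o(K^2)$.

### Proof of Lemma 3

W.h.p., at most $(1-(1-x)^2+o(1))M$ pairs are tested. With Lemma 1 and the preceding paragraph, this gives the cost.

Now condition on all scores. Let $F(z)$ be the fraction of all options with score greater than $z$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\sup_z|F(z)-\bar F(z)|=o(1)$ w.h.p.

If line 4 used $F$, the points $(q_i,t_i)$ would be independent, and the average of their laws would be exactly the stated law. Their empirical distribution would then converge by Chebyshev's inequality. Replacing $F$ by $\bar F$, with the same uniform variables, moves every $q_i$ by $o(1)$. This does not change the limit, since $\psi$ is continuous except at $\frac12$. ∎

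### Proof of Corollary 4

Let $E$ be the number of erring tests among all $M$ pairs. Then $\mathbb E E\le MK^{-a}$, and all but $2E$ options have $z_i\in I_i$.

(i) The output is sorted by decreasing score, so $d_{\mathcal K}\le2KE$. By Markov's inequality, $2KE<\max\{\rho,K\}$ with probability at least $1-1/L$. If $\rho>K$, this is the claim. If $\rho\le K$, it forces $E=0$.

(ii) Here $E=o(K)$ w.h.p. Suppose that $z_i\in I_i$, $z_j\in I_j$ and $i\prec j$. Then $z_i<z_j$, so $q_i\ge q_j$. Thus all but $o(K^2)$ discordant pairs satisfy $(q_i-q_j)(t_i-t_j)\le0$.

Under the limit law of Lemma 3, this closed event has probability 0 for two selected options and $\frac12$ for two unselected ones. For a mixed pair its probability is $\mathbb E\min\{q,1-q\}=\frac14$. The total is

$$\frac{(1-x)^2}2+\frac{2x(1-x)}4=\frac{1-x}2.\qquad∎$$

### Proof of Lemma 5

Generate in advance an independent retest of each pair at each of the levels $\frac12$ and 1. The following events hold w.h.p.

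- (a) No pair errs in both its first test and its level-1 retest. The failure probability is at most $M(KL)^{-1}K^{-1}\le1/L$.
- (b) No option lies in two pairs that each err in the first test and in the level-$\frac12$ retest. The failure probability is at most $K^3(K^{-3/2}/L)^2=1/L^2$.
- (c) Every estimate from $\lceil L^4\rceil$ samples has error less than $\epsilon/(2L)$, and no level-3 test errs.
- (d) The first test chooses the less likely option on only $o(K)$ clear pairs. The expected number of such pairs is $O(K/L)$.

By (c), a pair whose first test errs and whose retest disagrees is refuted. Also by (c), every refuted pair is among those counted in (d). So only $o(K)$ options are rescored.

We define a reference score $z_i^*\in I_i$ for every option. For a loose option it is $z_i$, and for a rescored option it is $z_i'$. For any other option, it is the number of wins after all erring first tests are corrected. By (d), $z_i^*=z_i$ for all but $o(K)$ options. We claim that the final values $t_i$ satisfy

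$$\bar F(z_i^*)-b\le t_i\le\bar F(z_i^*-1)+b\qquad\text{for all }i.\tag{4}$$

This is immediate for rescored options. For the others we prove the left inequality. The right one is symmetric, with losses in place of wins.

If $a_i^+=0$, the inequality is trivial. Otherwise $i$ is selected, and $|q_i-t_i|\le(1-x)/2\le b$. If $z_i^*\ge z_i$, then $\bar F(z_i^*)\le\bar F(z_i)\le q_i\le t_i+b$.

If $z_i^*<z_i$, then $i$ is tight and has an erroneous win. Each such win was retested at level at least $a_i^+$. That retest erred too, because $i$ was not rescored. By (a) and (b), $a_i^+=\frac12$ and $z_i^*=z_i-1$. The definition of $a_i^+$ now gives $\bar F(z_i^*)\le t_i+b$. This proves (4).

Only $o(K)$ values $t_i$ were changed, so Lemma 3 gives $\tau_i=Kt_i+o(K)$ uniformly in $i$. Let $\tau'$ sort the options by decreasing $z_i^*$, breaking ties by $\tau$. It is a linear extension of $\prec$.

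The options with $z_i^*=z$ occupy positions $u+1,\dots,v$ in $\tau'$, where $u=K\bar F(z)+o(K)$ and $v=K\bar F(z-1)+o(K)$ uniformly in $z$. By (4), their positions in $\tau$ lie in $[u+1-r,\,v+r]$ for some $r=(b+o(1))K$. These positions are distinct integers, so the $k$-th smallest is within $r$ of $u+k$. Hence $\max_i|\tau_i-\tau_i'|\le r$. ∎

### Proof of Lemma 6

The expected number of disagreements on clear pairs is $O(K^{3/2})$, so the additional samples cost $o(K^2)$ w.h.p. Rescoring $o(K)$ options costs $o(Q)$. It remains to show that w.h.p.

$$Z:=\sum_{i\to j}\max\{a_i^+,a_j^-\}\le(1-b^2+o(1))M,$$

where the sum runs over all pairs, oriented by their first tests.

Condition on these tests and on the pilot. The vectors $(a_i^+,a_i^-)$ are then independent, and changing one of them changes $Z$ by at most $K$. By the bounded differences inequality, it suffices to bound $\mathbb EZ$. We write $[u,1-v]$ for the interval from which $q_i$ is drawn.

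*Case $b>\frac12$.* Here $x=2-2b$. We have $a_i^+\ge\frac12$ iff $i$ is selected and $q_i<\frac12$. The value $a_i^+=1$ requires in addition that $xq_i+b<1-v$, which implies $q_i<\frac12-v$.

If $[u,\frac12-v)$ is nonempty, then $[\frac12,1-v]$ lies in the range of $q_i$ and is at least as long. So $\mathbb P(q_i<\frac12-v)\le\mathbb P(q_i\ge\frac12)$, and

$$\mathbb Ea_i^+\le\frac x2\Big(\mathbb P(q_i<\tfrac12)+\mathbb P(q_i\ge\tfrac12)\Big)=1-b.$$

Symmetrically, $\mathbb Ea_j^-\le1-b$. Since $\max\{a_i^+,a_j^-\}\le1-(1-a_i^+)(1-a_j^-)$, independence gives $\mathbb EZ\le(1-b^2)M$.

*Case $b\le\frac12$.* Here $x=1$, $t_i=q_i$ and $\bar F=F$. For an arc $i\to j$,

$$1-\mathbb E\max\{a_i^+,a_j^-\}=\tfrac12\,\mathbb P(a_i^+\le\tfrac12)\,\mathbb P(a_j^-\le\tfrac12)+\tfrac12\,\mathbb P(a_i^+=0)\,\mathbb P(a_j^-=0).\tag{5}$$

Group the options into classes of equal score. If the class of $i$ has $\mu K$ members, then

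$$\mathbb P(a_i^+\le\tfrac12)=\mathbb P(a_i^-\le\tfrac12)=\min\{1,b/\mu\}.$$

Let $s=\sum_{\text{classes}}\min\{\mu,b\}$. Whatever the orientation of the pairs, the first terms in (5) sum to $s^2M/2+O(K)$. If $s\ge2b$, this suffices.

Otherwise $s<2b\le1$, so exactly one class has $\mu>b$. For its interval $[u,1-v]$ we have $s=b+u+v$, and hence $u+v<b$. Its members satisfy $\mathbb P(a_i^+=0)=(b-v)/\mu$ and $\mathbb P(a_i^-=0)=(b-u)/\mu$. Adding the second terms of (5) over the pairs inside this class gives

$$\frac{M-\mathbb EZ}{M}\ge\frac{(b+u+v)^2+(b-u)(b-v)}2-o(1)\ge b^2-o(1).\qquad∎$$

## Proofs for the complexity analysis

Let $B<\infty$ bound all the ratios $w(k\pm1)/w(k)$. The joint law of the tournament and the transcript has the form

$$\mathbb P(T,H)=C(H)\prod_iw(\sigma_i)\prod_e\exp(\Lambda_e/2).\tag{6}$$

### Proof of Lemma 7

Let $N(\sigma)$ be the number of tournaments with centered score vector $\sigma$. We first recall the standard fact that $N(\sigma)\le N(0)$.

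If $\sigma\ne0$ sums to zero, there are $i,j$ with $\sigma_i\ge1$ and $\sigma_j\le-1$. Fix the arcs that avoid $i$ and $j$. For each other vertex, also fix how many of $i,j$ beat it. The remaining binary choices affect neither the other scores nor $\sigma_i+\sigma_j$, and $\sigma_i-\sigma_j$ is a sum of one free sign per choice. By unimodality of the binomial coefficients, moving one unit from $\sigma_i$ to $\sigma_j$ does not decrease $N$. Iterating proves the fact.

(i) The normalizing constant in (3) is at least $w(0)^KN(0)$. So a score vector has probability at most $w(0)^{-K}\prod_iw(\sigma_i)$. It follows that

$$\mathbb P\big(\#\{i:|\sigma_i|>r\}\ge\eta K/2\big)\le w(0)^{-K}\,2^K\,w(\{|k|>r\})^{\eta K/2}.$$

The right side tends to zero if $r$ is large enough. The claim follows because the prior is invariant under relabeling.

(ii) There are at most $K^K$ score vectors, so $\mathbb P(T)\le1/N(0)\le K^K2^{-M}$. For a uniformly random tournament and fixed $S,S'$, a deviation of $K^{1.9}$ has probability $\exp(-\Omega(K^{1.8}))$ by Hoeffding's inequality. This remains $o(1)$ after multiplication by $4^KK^K$. ∎

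### Proof of Lemma 8

Each sample agrees with $T$ with probability $\frac12+\epsilon_1$, independently of the past and of the chosen pair. So $\sum_e\Lambda_e$ is a sum of $\lfloor pQ\rfloor$ bounded i.i.d. terms of mean $2\epsilon_1\lambda_1=D+o(1)$. W.h.p. it equals $(p+o(1))ML$.

Generate in advance an infinite sequence of agreement indicators for each pair $e$. Let $W_e\ge1$ be the supremum of $\exp(-\Lambda_e)$ over all prefixes of this sequence. The $W_e$ are independent. Along the sequence, $\exp(-\Lambda_e)$ is a nonnegative martingale of mean 1, so

$$\mathbb P(W_e\ge u)\le1/u.\tag{7}$$

Hence $\mathbb E\ln W_e\le1$. Since $|\Lambda_e|\le\Lambda_e+2\ln W_e$, Markov's inequality completes the proof. ∎

### Proof of Lemma 9

We use two classical facts about a sum of independent Bernoulli variables. Its law is log-concave, hence unimodal, and every mode is within 1 of its mean (Darroch 1964).

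**Lemma 15.** *Let $\pi$ be the law of an integer plus a sum of independent Bernoulli variables. Let $V$ be its variance, and let $\nu$ be the probability distribution with $\nu(k)\propto\pi(k)w(k)$. For every $r$ and $\eta>0$ there is a $V_0$ such that, if $V\ge V_0$ and $\nu([-r,r])\ge\frac12$, then $\pi(k)\le(1+\eta)\pi(k')$ for all integers $k,k'\in[-r,r]$.*

*Proof.* The tilted law $\pi_\theta(k)\propto\pi(k)e^{\theta k}$ is again a shifted Bernoulli sum. Let $\mu(\theta)$ be its mean. Then $\pi_\theta$ is nondecreasing on $k\le\mu(\theta)-1$ and nonincreasing on $k\ge\mu(\theta)+1$. Tilting multiplies each Bernoulli variance by at least $e^{-|\theta|}$, so $\mu'(\theta)\ge V/e$ for $|\theta|\le1$.

Take $\theta=V^{-1/3}$ and $J=\lceil V^{1/2}\rceil$, with $V$ large. Suppose that $\mu(-\theta)\ge J+1$. Then $\pi(J)\ge e^{\theta(J-r)}\pi(k)$ for all $|k|\le r$, and therefore

$$\nu(J)\ge w(J)\,e^{\theta(J-r)}\,\nu([-r,r]).$$

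Here $w(J)$ is of order $1/V$ and $\theta J\ge V^{1/6}$. So the right side exceeds 1, which is impossible.

Hence $\mu(-2\theta)<J+1-V^{2/3}/e<-r-1$. Thus $\pi_{-2\theta}$ is nonincreasing on $k\ge-r$, that is, $\pi(k+1)\le e^{2\theta}\pi(k)$ there. Symmetrically, $\pi(k-1)\le e^{2\theta}\pi(k)$ for $k\le r$. So $\pi(k)\le e^{4r\theta}\pi(k')$ for $k,k'\in[-r,r]$. ∎

We now prove Lemma 9. Fix $i\ne j$. Condition on $H$ and on all arcs except those between $i$ and the options $l\notin\{i,j\}$. This determines $\sigma_j$. Each $\sigma_l$ then depends only on the orientation of $\{i,l\}$.

By (6), the conditional law of the $K-2$ free arcs is therefore a product measure reweighted by $w(\sigma_i)$. So the conditional law of $\sigma_i$ is $\nu\propto\pi w$, with $\pi$ as in Lemma 15. Under the product measure, the odds of pair $e$ are within a factor $B$ of $\exp(\pm|\Lambda_e|)$. Its variance is thus at least $\exp(-|\Lambda_e|)/(4B)$. If $i$ is open, this gives

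$$V\ge\Big(\frac KL-1\Big)\frac{L^2}{4BK}\longrightarrow\infty.$$

Let $\eta<\frac12$. By Lemma 7(i), choose $r\ge|k|$ such that $\mathbb P(|\sigma_i|>r)\le\eta^2$ and $w([-r,r])\ge1-\eta$. By Markov's inequality, $\nu([-r,r])\ge1-\eta$ with probability at least $1-\eta$. On this event, if $i$ is open and $K$ is large, Lemma 15 gives $|\nu(k)-w(k)|=O(\eta)$. Since $\eta$ is arbitrary,

$$\mathbb E\big[\mathbb I\{i\text{ open}\}\,|\nu(k)-w(k)|\big]=o(1)$$

uniformly in $i$ and $j$.

Put $\xi_i=\mathbb I\{i\in S\}\big(\mathbb I\{\sigma_i=k\}-w(k)\big)$. The conditioning determines both $S$ and $\xi_j$, so $\mathbb E[\xi_i\xi_j]=o(1)$. Hence $\mathbb E(\sum_i\xi_i)^2=o(K^2)$, and the claim follows by Chebyshev's inequality. For $S=[K]$, apply it to the algorithm that draws no samples, for which all options are open. ∎

### Proof of Lemma 10

Call an arc $i\to j$ *critical* if $i\in S^+$ and $\sigma_i=0$, or if $j\in S^-$ and $\sigma_j=0$. Reversing a critical arc, with $H$ kept fixed, makes one of its endpoints misplaced.

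A non-critical arc either leads from the complement of $S^+$ to the complement of $S^-$, or has an endpoint with $\sigma\ne0$. By Lemma 7(ii), w.h.p. there are $(b^2+o(1))M$ arcs of the first kind. By Lemma 9, w.h.p. there are at most $(4\kappa+o(1))M$ of the second kind.

Put $A=K^2/(mL^2)\ge K$, and call $e$ *soft* if $\exp|\Lambda_e|\le A$. Pairs that are not soft have the required evidence. So it suffices to show that

$$\Phi:=\mathbb E\big[\mathbb I\{X<m\}\cdot\#\{\text{soft critical arcs}\}\big]=o(K^2).$$

Let $T'$ be $T$ with $e$ reversed. By (6),

$$\mathbb P(T,H)\le B^2\,\mathbb P(T',H)\exp\big(-\Lambda_e(T',H)\big).$$

Suppose that $(T,H,e)$ is counted in $\Phi$. Then $(T',H)$ has at most $m+2$ misplaced options, one of which is an endpoint of $e$, and $e$ is still soft. The map $(T,H,e)\mapsto(T',H,e)$ is injective. Since a soft pair has $\exp(-\Lambda_e)\le\min\{A,W_e\}$, we obtain

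$$\Phi\le B^2(m+2)\,\mathbb E\max_iZ_i,\qquad Z_i=\sum_{e\ni i}\min\{A,W_e\}.$$

The terms of $Z_i$ are independent and lie in $[0,A]$. By (7), each has mean at most $1+\ln A\le3L$. Using $\exp(u)\le1+2u$ on $[0,1]$, we get $\mathbb E\exp(Z_i/A)\le\exp(6KL/A)$. By Jensen's inequality,

$$\mathbb E\max_iZ_i\le A\ln\sum_i\mathbb E\exp(Z_i/A)\le AL+6KL\le7AL.$$

Thus $\Phi\le21B^2K^2/L$. ∎

### Proof of Theorem 11

**Part (i).** We stop the algorithm if it exhausts its budget. It therefore suffices to bound its cost w.h.p.

For NDP with $\alpha=0$, use Lemma 3 and Corollary 4(i), where $a\to\min\{2,3-\gamma\}$. If $\alpha>0$, then $\gamma=2$. Use Corollary 4(ii) with $x$ slightly larger than $1-2\alpha$. The cost can then be made arbitrarily close to $(1-4\alpha^2)Q$.

For MRD with $\beta=0$, Corollary 4(i) with $\rho=1$ returns a linear extension at cost $(2+o(1))Q$. If $\beta>0$, take $b$ slightly smaller than $\beta$. Lemma 5 gives success. By Lemmas 3 and 6, the cost is at most

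$$\big(1-(2b-1)_+^2\big)Q+(1-b^2)Q+o(Q)=(c_{\mathcal M}(b)+o(1))Q.$$

**Part (ii).** We may assume that $K$ is odd. Indeed, an algorithm for $K$ options yields one for $K-1$ options: simulate an extra option that always loses, and delete it from the output. Deletion does not increase $d_{\mathcal K}$, and it increases $d_{\mathcal M}$ by at most 1.

We show that the success probability under the prior (3) is $o(1)$ for a suitable fixed $R$. By averaging and padding, we may assume that the algorithm is as in Step 2. All statements below hold w.h.p.

*NDP with $\gamma=2$.* Here $p<1-4\alpha^2$. Let $xK$ be the number of closed options. They meet $(1-(1-x)^2)M+O(K)$ pairs. So Lemma 8 gives

$$1-x\ge\sqrt{1-p}-o(1).$$

Apply Lemma 9 to the open options in the prefixes of $\tau$, using a fine fixed grid of lengths and a large finite range of scores. As the grid and range are arbitrary, the following holds simultaneously for all intervals $P$ of ranks and all $G\subseteq\mathbb Z$:

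$$\#\{\text{open }i:\tau_i\in P,\ \sigma_i\in G\}=w(G)\,\#\{\text{open }i:\tau_i\in P\}+o(K).\tag{8}$$

Subtracting the open options from $[K]$ shows that $w(k)xK+o(K)$ closed options have score $k$.

Let $w_<(k)$ and $w_>(k)$ be the masses of $w$ below and above $k$. A closed option with score $k$ is discordant with the open options of lower score ranked above it, and with those of higher score ranked below it. By (8), there are at least $(1-x)K\min\{w_<(k),w_>(k)\}-o(K)$ of these.

Represent $k\sim w$ as the quantile of a uniform variable $U$. Since $w(0)$ is the largest atom of $w$,

$$\sum_kw(k)\min\{w_<(k),w_>(k)\}\ge\mathbb E\min\{U,1-U\}-w(0)=\tfrac14-w(0).$$

So at least $2x(1-x)\big(\frac14-w(0)\big)M-o(K^2)$ pairs of one closed and one open option are discordant.

For pairs of open options, cut the ranking into a large fixed number of equal intervals. By (8), up to $o(K^2)$ pairs, the open pairs from different intervals are discordant in proportion

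$$\sum_{k<k'}w(k)w(k')\ge\frac{1-w(0)}2.$$

Pairs within one interval form an arbitrarily small fraction of all pairs. So at least $(1-x)^2\frac{1-w(0)}2M-o(K^2)$ open pairs are discordant. Adding the two counts,

$$\frac{d_{\mathcal K}(\tau,\prec)}M\ge\frac{1-x}2-w(0)-o(1)\ge\frac{\sqrt{1-p}}2-w(0)-o(1).$$

For large $R$, this exceeds $\alpha$ by a constant, so the run fails.

*NDP with $\gamma<2$.* Here $\alpha=0$. Take $b=2\kappa$. A misplaced option $i\in S^+$ with $\sigma_i<0$ has at least $2\kappa K$ options below it. Only $(\kappa+o(1))K$ options have a negative score, so $i$ lies in at least $\kappa K/2$ discordant pairs. The same holds for $i\in S^-$ with $\sigma_i>0$. Hence $d_{\mathcal K}\ge X\kappa K/4$.

Success therefore implies $X<m:=4\max\{\rho,K\}/(\kappa K)$. We have $\log_Km\to(\gamma-1)_+<1$. By Lemmas 8 and 10, success implies

$$p\ge(1-4\kappa^2-4\kappa)\min\{2,3-\gamma\}-o(1).$$

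For small $R$, this contradicts $p<c$.

*MRD.* We may assume that $\beta<1$. Take $R$ small enough that $b=\beta+2\kappa<1$. In every linear extension, options with a negative score have rank at least $(1-\kappa-o(1))K$. Options with a positive score have rank at most $(\kappa+o(1))K$. One misplaced option therefore gives $d_{\mathcal M}\ge(\beta+\kappa-o(1))K>\rho$.

So success implies $X=0$. This has two consequences.

First, apply Lemma 9 to the open options of $S^+$ with $k=-1$, and to those of $S^-$ with $k=1$. Since none of them is misplaced, only $o(K)$ options of $S^+\cup S^-$ are open. This union has $\min\{1,2-2b\}K+O(1)$ members. Hence at least $(1-(2b-1)_+^2-o(1))M$ pairs have evidence at least $1-o(1)$.

Second, by Lemma 10 with $m=1$, at least $(1-b^2-4\kappa-o(1))M$ pairs have evidence at least $2-o(1)$.

The total evidence is at least the sum of these two counts, up to $o(M)$. By Lemma 8, success implies

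$$p\ge c_{\mathcal M}(\beta+2\kappa)-4\kappa-o(1).$$

For small $R$, this contradicts $p<c$. ∎

### Proof of Corollary 12

For the upper bound, fix $\delta'<\delta$ and $p>c$. With probability $\delta'$, return an arbitrary ranking without sampling. Otherwise, run the algorithm of Theorem 11(i). For large $K$ this is $(\rho,\delta)$-PAC, and its expected cost is at most $(1-\delta')pQ$.

For the lower bound, fix $0<p<c$ and truncate a $(\rho,\delta)$-PAC algorithm after $pQ$ comparisons. By Theorem 11(ii), on some instance it succeeds within this budget with probability $o(1)$. On that instance, the original algorithm draws more than $pQ$ comparisons with probability at least $1-\delta-o(1)$. ∎

### Proof of Theorem 14

For $\alpha=0$ or $\beta=0$, the upper bound is obtained by querying all pairs. Otherwise, run Algorithm 1 without screening or verification, treat all options as tight, and replace each test by one query. This costs $(1-(1-x)^2+o(1))M$ queries w.h.p. No test errs, so the proofs of Corollary 4(ii) and Lemma 5 apply with $E=0$ and $z^*=z$. Choose $x$ as in the proof of Theorem 11(i).

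For the lower bounds, use the prior (3), and call an option open if at least $K/L$ of its pairs are unqueried. The posterior is the prior restricted to the tournaments consistent with $H$. In the proof of Lemma 9, the queried arcs are now fixed and the others have odds in $[1/B,B]$. An open option therefore has $V\ge(K/L-1)/(4B)\to\infty$, and the lemma still holds.

If $xK$ options are closed, at least $(1-(1-x)^2-o(1))M$ pairs were queried. With this bound in place of Lemma 8, the first NDP argument of Theorem 11(ii) applies to every $\alpha$ and gives $c=1-4\alpha^2$. For MRD, the first consequence of $X=0$ gives $x\ge\min\{1,2-2b\}-o(1)$. Letting $\kappa\to0$ gives $c=1-(2\beta-1)_+^2$. ∎
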